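# Fast and Faithful Seedings for $k$-Means in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The seeding step of k-means++ takes time $\Theta(nkd)$ on $n$ points in $\mathbb R^d$. Bachem, Lucic, Hassani and Krause (2016) approximate it in time $\mathcal O(nd+\epsilon^{-1}k^2d\log(k/\epsilon))$, at the price of an additive error of $\epsilon$ times the variance of the data. In general dimension, later methods either keep the term $k^2d$ or change the distribution of the centers. We show that neither is necessary. Our algorithm samples the whole sequence of k-means++ centers to total variation distance $\epsilon$ in time $\tilde{\mathcal O}(nd+k^2+k^{1.1}d)$, where only powers of $\log(nd/\epsilon)$ are hidden. This is $\tilde{\mathcal O}(nd+k^2)$ whenever $n\ge k^{1.1}$ or $d\le k^{0.9}$. On every data set, the expected cost exceeds that of k-means++ by at most $\epsilon$ times the *optimal* cost. The running time does not depend on the variance or the aspect ratio of the data.

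## 1 Introduction

k-means++ (Arthur & Vassilvitskii, 2007) is the standard way to initialize $k$-Means clustering. It picks $k$ centers one at a time, each with probability proportional to its squared distance from the earlier ones. The result is $\mathcal O(\log k)$-competitive in expectation on every data set.

A direct implementation computes $nk$ distances. Bachem et al. (2016) reduced this number with Markov chains, and later authors did so with rejection sampling. These methods test a few candidates per step. However, each test compares a candidate with all current centers in all $d$ coordinates, so even one candidate per step costs $\Theta(k^2d)$ in total. This exceeds the size of the input as soon as $k>\sqrt n$.

Dimension reduction and approximate nearest neighbor search make the tests cheaper, and they preserve the worst-case approximation ratio up to a constant. But they perturb each of the $k$ sampling steps, so the output need no longer resemble that of k-means++. We ask whether the k-means++ distribution itself can be sampled in substantially less than $k^2d$ time.

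**Our contributions.** We answer this question positively. In particular, we

(1) sample k-means++ to total variation distance $\epsilon$ in time $\tilde{\mathcal O}(nd+k^2+k^{1.1}d)$ on every data set,

(2) replace the error $\epsilon\operatorname{Var}(\mathcal X)$ of Bachem et al. by $\epsilon$ times the optimal cost, with polylogarithmic instead of linear dependence on $1/\epsilon$, and

(3) obtain time $\tilde{\mathcal O}(nd+k^2\sqrt d)$ without fast matrix multiplication.

## 2 Background and related work

Let $\mathcal X$ be a set of $n$ distinct points in $\mathbb R^d$ and let $2\le k<n$. For a finite set $C$ and $A\subseteq\mathcal X$, write
$$\mathrm d(x,C)=\min_{c\in C}\|x-c\|,\qquad \phi_C(A)=\sum_{x\in A}\mathrm d(x,C)^2 .$$
Let $\phi^k_{OPT}(\mathcal X)$ be the minimum of $\phi_C(\mathcal X)$ over sets of $k$ centers, and let $\operatorname{Var}(\mathcal X)=\phi^1_{OPT}(\mathcal X)$. Real arithmetic, roots, logarithms, rounding, and drawing a uniform or Gaussian number have unit cost. The notation $\tilde{\mathcal O}$ hides powers of $\log(nd/\epsilon)$.

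**$D^2$-sampling.** k-means++ draws $c_1$ uniformly from $\mathcal X$. Given the current centers $C$, it then adds $x$ with probability $\mathrm d(x,C)^2/\phi_C(\mathcal X)$. We denote the resulting sequence of $k$ centers by $C^{++}$. Makarychev et al. (2020) proved that
$$\mathbb E[\phi_{C^{++}}(\mathcal X)]\le5(\ln k+2)\,\phi^k_{OPT}(\mathcal X).\tag{1}$$

**The race.** We use the continuous-time view of Makarychev et al. (2020), written as a Poisson thinning (Lewis & Shedler, 1979). Each $x\in\mathcal X$ carries an independent unit-rate Poisson process on $(0,\infty)^2$. We call its atoms *marks* $(x,t,h)$, with *point* $x$, *time* $t$ and *height* $h$. Start from $C=\{c_1\}$ at time $0$. As time increases, *accept* a mark if $h<\mathrm d(x,C)^2$, and add its point to $C$. Let $C_t$ be the centers at time $t$. The race stops at the time $\tau$ of the $k$-th center.

Acceptable marks of $x$ arrive at rate $\mathrm d(x,C)^2$. The waiting time for the next center is therefore exponential with rate $\phi_C(\mathcal X)$, and that center is a $D^2$-sample. Hence the race produces $C^{++}$.

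**Approximation using MCMC.** Theorem 1 of Bachem et al. (2016) states that their algorithm AFK-MC$^2$ achieves
$$\mathbb E[\phi_C(\mathcal X)]\le8(\log_2k+2)\,\phi^k_{OPT}(\mathcal X)+\epsilon\operatorname{Var}(\mathcal X)\tag{2}$$
in time $\mathcal O(nd+\epsilon^{-1}k^2d\log(k/\epsilon))$. The proof shows that the algorithm follows k-means++ in total variation until the cost falls to a small fraction of $\phi_{\{c_1\}}(\mathcal X)$.

**Rejection sampling.** The closest later results are the following two. Cohen-Addad et al. (2020) draw candidates using tree embeddings and correct them by rejection. With exact nearest centers this reproduces k-means++, but it needs $\Omega(k^2)$ distance evaluations. Their fast version distorts each step by a factor $c^2$ and is $\mathcal O(c^6\log k)$-competitive. Both versions depend on the aspect ratio. Shah et al. (2025) sample k-means++ exactly in time $\tilde{\mathcal O}(\operatorname{nnz}(\mathcal X)+\beta k^2d)$, where $\beta$ has expectation $\operatorname{Var}(\mathcal X)/\phi^k_{OPT}(\mathcal X)$ and is unbounded in general.

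**Other related work.** Charikar et al. (2023) implement k-means++ on the line in expected time $\mathcal O(n\log n)$ and use it to build coresets. Shah et al. (2026) give fast seedings under a manifold assumption. Dupré la Tour & Saulpic (2024) and Jiang et al. (2025) obtain constant-factor approximations in almost-linear time by other algorithms. For large $k$ their worst-case ratio is better than that of k-means++, and we do not improve on it. Our guarantee is of a different kind: the output behaves like k-means++ on each individual data set. For example, the refined analyses of Reddy (2026) and Kaplan & Naori (2026) carry over to it.

## 3 Adaptive-precision k-means++

We address three limitations of AFK-MC$^2$:

(1) Its additive error can be arbitrarily large relative to the optimum.

(2) Its main loop grows linearly in $1/\epsilon$.

(3) It evaluates $\Omega(k^2)$ distances in all $d$ coordinates.

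Our approach rests on three observations. First, the race only compares distances with random heights, so a relative precision $\delta$ settles all but an $\mathcal O(\delta)$ fraction of the marks. Second, during a period in which time doubles, each mark that passes the old centers can be affected by only logarithmically many others. Its comparisons can therefore be made in advance, in batches. Third, a batch at precision $\delta$ is a matrix product with about $\delta k$ rows and inner dimension $\delta^{-2}$, and all products of this shape are cheap.

Throughout, $N=(nd/\epsilon)^{c_0}$ for a sufficiently large absolute constant $c_0$, and $\Lambda=\ln N$.

---
**Algorithm 1** ADAPTIVE-PRECISION K-MEANS++

**Require:** data set $\mathcal X$, number of centers $k$, accuracy $\epsilon$

*// Preprocessing step*

1. Project $\mathcal X$ by $\pi$ and $G$, sort it by $\pi$, and list the phases.
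2. Compute the threshold $\theta$ and the fallback solution $F$.

*// Main loop*

3. $C\leftarrow\{c_1\}$, with $c_1$ uniform in $\mathcal X$.
4. **For** each listed phase $(T,2T]$ in increasing order, while $|C|<k$, do lines 5–10.
5. Compute a bound $w_B$ for every active block $B$.
6. Generate the set $Q$ of marks $(x,t,h)$ with $x$ in an active block $B$, $t\in(T,2T]$ and $h<w_B$.
7. $R\leftarrow$ the centers in those segments that contain the point of a mark of $Q$.
8. Use COMPARE to find $S=\{(x,t,h)\in Q:h<\mathrm d(x,R)^2\}$.
9. Use COMPARE to decide, for all $(x,t,h),(y,t',h')\in S$, whether $\|x-y\|^2\le h$.
10. Scan the marks $(x,t,h)\in S$ by increasing $t$, while $|C|<k$. Add $x$ to $C$ unless some $y$ added in this phase has $\|x-y\|^2\le h$.
11. **Return** $C$ if $|C|=k$ and $C$ passes the safeguard. Otherwise return $F$.

---

**Phases.** Let $\pi(x)=\langle g,x\rangle$ for a standard Gaussian vector $g$. Let $G$ be a suitably scaled Gaussian projection to $p=\mathcal O(\Lambda)$ dimensions. By elementary Gaussian estimates and the Johnson–Lindenstrauss lemma, with probability $1-\mathcal O(n^2/N)$ all $x,y\in\mathcal X$ satisfy
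$$\frac{\|x-y\|}{N}\le|\pi(x)-\pi(y)|\le N\|x-y\|,\qquad\|x-y\|\le\|Gx-Gy\|\le2\|x-y\|.\tag{3}$$

A *phase* is a time interval $(T,2T]$ with $T=2^i$, $i\in\mathbb Z$. Its *scale* is $\sigma=T^{-1/2}$. In a given phase, a gap between consecutive values of $\pi$ is *small* if it is below $\sigma N^{-5}$, *large* if it is above $\sigma N^2$, and *medium* otherwise. A *block* is a maximal run of points joined by small gaps. A *segment* is a maximal run joined by gaps that are not large. A block is *active* if it borders a medium gap, and a phase is *listed* if it has a medium gap.

Each gap is medium in $\mathcal O(\Lambda)$ phases. Hence there are $\mathcal O(n\Lambda)$ listed phases, and $\mathcal O(n\Lambda)$ active blocks over all of them. Removing the aspect ratio by such a crude hierarchy is a standard device (Har-Peled et al., 2012).

**Proposals.** Line 5 uses randomly shifted grids, in the spirit of Cohen-Addad et al. (2020), to find numbers $w_B$ such that
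$$\mathrm d(x,C)^2\le w_B\le\mathcal O(\Lambda^2)\big(\mathrm d(x,C)^2+\sigma^2N^{-6}\big)\qquad\text{for all }x\in B.\tag{4}$$
Lemma 4 gives the procedure. Line 6 draws, for each active block, a Poisson number of marks with mean $T|B|w_B$. Their points, times and heights are uniform.

**Adaptive precision.** COMPARE must compare the height $h$ of each mark with one or more *targets*. In line 8 the only target is $\mathrm d(x,R)^2$. In line 9 the targets are the values $\|x-y\|^2$ for the points $y$ of $S$. Initially all marks are *open*. At level $j=1,2,\dots$, put $\delta=2^{-j}$ and $D=8/\delta^2$.

- If $D\ge d$, compute the targets of all open marks exactly, using one matrix product, and stop.
- Otherwise, use fresh $D$-dimensional sketches and matrix products to compute an estimate $\hat e\in[(1-\delta)e,(1+\delta)e]$ of every target $e$ of every open mark. Close a mark if $h\notin[\hat e/(1+\delta),\hat e/(1-\delta)]$ for all its targets, and answer its comparisons using the estimates.

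Refining a number only until a random comparison is settled is classical (Devroye, 1986). It has also been used for Metropolis–Hastings tests (Korattikara et al., 2014; Bardenet et al., 2014).

**Safeguard.** For $r\ge0$, cut each of the $d$ coordinate axes wherever two consecutive data values differ by more than $r$. The *$r$-classes* are the maximal subsets of $\mathcal X$ that no cut separates. Let $\theta$ be the least $r$ for which there are at most $k$ classes. Let $F$ consist of one point from each $\theta$-class, padded to $k$ points. A solution *passes the safeguard* if it meets every $N^{1/8}\theta$-class. The algorithm also returns $F$ if a step cannot be carried out or if it exceeds its time bound, which we now state.

**Theorem 1.** *Let $\epsilon\in(0,1)$, let $\mathcal X$ be any set of $n$ points in $\mathbb R^d$, and let $2\le k<n$. The distribution of the sequence $C$ returned by Algorithm 1 is within total variation distance $\epsilon$ of that of $C^{++}$. Moreover,*
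$$\mathbb E[\phi_C(\mathcal X)]\le\mathbb E[\phi_{C^{++}}(\mathcal X)]+\epsilon\,\phi^k_{OPT}(\mathcal X)\le\big(5(\ln k+2)+\epsilon\big)\,\phi^k_{OPT}(\mathcal X).$$
*The preprocessing step takes time $\tilde{\mathcal O}(nd)$, as does the final safeguard. The main loop takes time $\tilde{\mathcal O}(n+k^2+k^{1.1}d)$.*

The cost bound is smaller than the first term of (2) alone. Up to logarithmic factors, the term $k^2d/\epsilon$ in the running time shrinks by a factor $\min(d,k^{0.9})/\epsilon$. The term $nd$ acquires logarithmic factors that AFK-MC$^2$ does not have. The same analysis gives the following variants.

**Corollary 1.** *The guarantees of Theorem 1 can be achieved in time*

*(i) $\tilde{\mathcal O}(nd+k^2)$, if $n\ge k^{1.1}$ or $d\le k^{0.9}$;*

*(ii) $\tilde{\mathcal O}(nd+k^{2.05}+k^{1.05}d)$, for all $n,k,d$;*

*(iii) $\tilde{\mathcal O}(nd+k^2\sqrt d)$, for all $n,k,d$, using only schoolbook matrix multiplication.*

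By (i), the running time is near-linear in the input size once $n\ge\max(k^{1.1},k^2/d)$. A bound of $nd+k^2d$ requires $n\ge k^2$ for this. For $n=2k$ and $d=k$, part (ii) gives $\tilde{\mathcal O}(k^{2.05})$ in place of $k^3$. This is faster than any method we know for just computing all distances among the $k$ chosen centers.

### 3.1 Proof sketch for Theorem 1

The full proof is in Appendix A. We first analyze a single phase and then add up the work across phases.

The difficulty within a phase is line 9. A mark has up to $|S|$ targets there, and its height might seem likely to fall near one of them. However, the height of a mark of $S$ is uniform below $\mathrm d(x,C)^2$. All targets above that value therefore act like a single target. The other targets come from the set
$$A_x=\{y\in\mathcal X:\|x-y\|<\mathrm d(x,C)\}.$$
No center has appeared in $A_x$ up to time $T$, and acceptance rates only decrease. So, with high probability,
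$$T\,\phi_C(A_x)\le\Lambda\qquad\text{for all }x\in\mathcal X.\tag{5}$$
The left side bounds the expected number of marks of $S$ in $A_x$. A similar sparsification underlies the analysis of random greedy independent sets by Blelloch et al. (2012).

**Lemma 1.** *Condition on the state after line 5 of a phase. Suppose that (4) and (5) hold and that every point has a nearest center in its own segment. Put $u=|Q|+|R|$. With probability $1-\mathcal O(n\Lambda/N)$, lines 8 and 9 give correct answers, and each of their levels starts with at most $\mathcal O(\Lambda)\lceil u/\sqrt D\rceil$ open marks.*

A level thus reduces to a few products of a $\lceil u/\sqrt D\rceil\times D$ matrix with a $D\times u$ matrix. Rectangular matrix multiplication computes such a product in time $\tilde{\mathcal O}(u^2+u^{1.1}D)$.

For the second step, we show that the values $u$ sum to $\tilde{\mathcal O}(k)$ over all phases. For $Q$, this holds because the race accumulates total rate about $k$ before it stops. For $R$, it holds because two given centers share a segment in only $\mathcal O(\Lambda)$ phases. Finally, the safeguard bounds the cost in the rare runs where something fails.

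### 3.2 Extension to other clustering problems

Theorem 1 applies to any distance that becomes Euclidean after a transformation of the data, such as a Mahalanobis distance. The cost of the transformation must then be added.

Algorithm 1 also returns its centers in order. One run therefore gives seedings for all $k'\le k$, jointly within total variation distance $\epsilon$ of the nested seedings of k-means++.

## 4 Conclusion

The k-means++ distribution can be sampled to any inverse-polynomial accuracy in time $\tilde{\mathcal O}(nd+k^2+k^{1.1}d)$, with a purely multiplicative cost guarantee on every data set. The result is theoretical and we report no experiments. Apart from Corollary 1(iii), the bounds rely on matrix multiplication algorithms with impractical constants. We do not know whether the term $k^{1.1}d$ can be removed for all $n$ and $d$.

# A Proof of Theorem 1

We prove five lemmas and then combine them. One tail bound is used repeatedly. If $Z$ is Poisson, or a sum of independent indicators, with mean at most $\mu$, then
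$$\mathbb E[e^Z]\le e^{2\mu},\qquad\text{and hence}\qquad\Pr[Z>2\mu+\Lambda]\le1/N.\tag{6}$$

**Single phase.** We first specify the estimates in COMPARE, which use a standard sketch (Alon et al., 1999; Charikar et al., 2002). Let $H$ be a $D\times d$ matrix with independent columns, each having a single random sign in a uniformly random row. For every $z\in\mathbb R^d$, the variable $\|Hz\|^2$ has mean $\|z\|^2$ and variance at most $2\|z\|^4/D$. Since $D=8/\delta^2$, Chebyshev's inequality shows that its relative error exceeds $\delta$ with probability at most $1/4$.

We estimate $\|x-y\|^2$ by the median of $\|Hx-Hy\|^2$ over $\mathcal O(\log(uN))$ independent copies of $H$. A level has at most $u^2$ such estimates, so all of them have relative error at most $\delta$, except with probability $1/N$. The minimum of the estimates over $y\in R$ then estimates $\mathrm d(x,R)^2$ with the same relative error. For each copy, applying $H$ takes time $\mathcal O(ud)$, and one matrix product gives all required inner products $\langle Hx,Hy\rangle$.

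*Proof of Lemma 1.* By assumption, $\mathrm d(x,R)=\mathrm d(x,C)$ for every point $x$ of $Q$. There are $\mathcal O(\Lambda)$ levels, so all estimates are accurate with probability $1-\mathcal O(\Lambda/N)$. For an accurate estimate and $\delta\le1/2$,
$$e\in\Big[\frac{\hat e}{1+\delta},\frac{\hat e}{1-\delta}\Big]\subseteq[(1-4\delta)e,(1+4\delta)e].$$
All answers are then correct. Call a mark *$\delta$-close* if $|h-e|\le4\delta e$ for one of its targets $e$. Only $\delta$-close marks stay open after the level with precision $\delta$. It remains to count them. In doing so we let $S$ denote the correct set, so the count does not involve the sketches.

*Line 8.* Condition on the points and times of $Q$. The heights are independent, and the height of a mark with point $x\in B$ is uniform on $(0,w_B)$. Its only target is at most $w_B$ by (4). So it is $\delta$-close with probability at most $8\delta$.

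*Line 9.* By (4), $S$ consists of all marks of the phase that lie in active blocks and have $h<\mathrm d(x,C)^2$. For fixed $x$, the number of marks of $S$ with point in $A_x$ is Poisson with mean at most $T\phi_C(A_x)\le\Lambda$. By (6), all $n$ of these numbers are at most $3\Lambda$, except with probability $n/N$.

Condition on points and times of $S$ for which this holds. The heights are again independent, and a mark with point $x$ has height uniform on $(0,a)$, where $a=\mathrm d(x,C)^2$. It has at most $3\Lambda$ targets $e<a$, and each makes it $\delta$-close with probability at most $8\delta$. If any target $e\ge a$ makes it $\delta$-close, then $h\ge(1-4\delta)a$, which has probability at most $4\delta$. In total, the mark is $\delta$-close with probability at most $28\Lambda\delta$.

In both lines, (6) bounds the number of $\delta$-close marks by $56\Lambda\delta u+\Lambda$, except with probability $1/N$ per level. The next level has $D=32/\delta^2$, so this number is $\mathcal O(\Lambda)\lceil u/\sqrt D\rceil$. At the first level $D=32$ and the claim is trivial. $\square$

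**Cost of a level.** Let $M(a,b,c)$ be the number of arithmetic operations needed to multiply an $a\times b$ matrix by a $b\times c$ matrix, with dimensions rounded up. Let $\omega(\alpha,\beta,\gamma)$ be the infimum of all $s$ with $M(u^\alpha,u^\beta,u^\gamma)=\mathcal O(u^s)$. We use three published facts.

- The function $\omega$ is symmetric, positively homogeneous and subadditive, and hence convex (Lotti & Romani, 1983).
- $\omega(1,1,0.5)<2.047$ and $\omega(1,1,0.6)<2.097$ (Le Gall, 2012).
- $M(m,m^{0.17},m)\le m^2\operatorname{polylog}m$ (Coppersmith, 1982; see Williams, 2014).

**Lemma 2.** *For $u,D\ge1$, the quantity $M(u/\sqrt D,D,u)$ is both $\mathcal O(u^2\operatorname{polylog}(2u)+u^{1.1}D)$ and $\mathcal O(u^{2.05}+u^{1.05}D)$. The schoolbook method takes $\mathcal O(u^2\sqrt D+uD)$ operations.*

*Proof of Lemma 2.* The last claim is immediate, and it settles the case $u=1$. For $u>1$, write $D=u^a$ and let $f(a)=\omega(1-a/2,a,1)$ for $a\in[0,1]$. This function is convex, $f(0)=2$, and
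$$f(0.9)\le0.9\,\omega(0.6,1,1)+\omega(0.01,0,0)+\omega(0,0,0.1)<0.9\cdot2.097+0.11<1.998 .$$
For the first bound we distinguish three ranges.

If $a\le0.1$, put $m=u/\sqrt D\ge u^{0.95}$. Then $D\le m^{0.17}$. The product splits into $\lceil u/m\rceil$ products of shape $(m,D,m)$, of total cost $u^2\operatorname{polylog}u$.

If $0.1\le a\le0.9$, round $a$ down to a multiple $a'$ of $10^{-4}$. By convexity, $f(a')<2-2\cdot10^{-4}$. Splitting the inner dimension gives $\mathcal O(u^{10^{-4}})$ products of shape at most $(u^{1-a'/2},u^{a'},u)$. There are finitely many values of $a'$, so the cost is $\mathcal O(u^2)$ uniformly.

If $a>0.9$, splitting the inner dimension gives $\mathcal O(D/u^{0.9})$ products of shape at most $(u^{0.55},u^{0.9},u)$. Each costs $\mathcal O(u^2)$, for a total of $\mathcal O(u^{1.1}D)$.

For the second bound, $f(1)<2.047$, so $f<2.047$ on $[0,1]$ by convexity. The same rounding gives cost $\mathcal O(u^{2.05})$ for $a\le1$. For $a>1$, split into $\mathcal O(D/u)$ products of shape at most $(\sqrt u,u,u)$. $\square$

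**The race across phases.** We next show that the hypotheses of Lemma 1 are likely to hold throughout the race.

**Lemma 3.** *With probability $1-\mathcal O(n^2/N)$, the race has the following properties.*

*(i) For all $T<\tau$, inequality (5) holds with $C=C_T$. In particular, $T\,\mathrm d(x,C_T)^2\le\Lambda$ for all $x$.*

*(ii) A center accepted at time $t$ has distance at least $1/(N\sqrt t)$ from all earlier centers.*

*(iii) $\int_0^\tau\phi_{C_t}(\mathcal X)\,dt\le2(k+\Lambda)$.*

*Proof of Lemma 3.* (i) Fix $A\subseteq\mathcal X$. Acceptances in $A$ occur at rate $\phi_{C_t}(A)$. Hence the integral of this rate up to the first acceptance in $A$, or up to $\tau$ if there is none, is stochastically dominated by a standard exponential variable. It exceeds $\Lambda$ with probability at most $1/N$. Take a union bound over the at most $n^2$ sets $\{y\in\mathcal X:\|x-y\|<\|x-c\|\}$ with $x,c\in\mathcal X$.

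At any time $T<\tau$, the set $A_x$ is one of these sets and contains no center. Since rates never increase,
$$T\phi_{C_T}(A_x)\le\int_0^T\phi_{C_t}(A_x)\,dt\le\Lambda .$$
The last statement follows because $x\in A_x$ unless $x\in C_T$.

(ii) Given the current centers $C$, the next waiting time is $E/\phi_C(\mathcal X)$ with $E$ standard exponential. We have $E\ge1/N$ except with probability $1/N$. The next center $x$ satisfies $\mathrm d(x,C)^2\ge\phi_C(\mathcal X)/N$ except with probability $n/N$. Together these give $t\,\mathrm d(x,C)^2\ge N^{-2}$. Take a union bound over the $k-1$ steps.

(iii) The integral is a sum $\Gamma$ of $k-1$ independent standard exponential variables. Apply Markov's inequality to $e^{\Gamma/2}$, which has mean $2^{k-1}$. $\square$

**Lemma 4.** *Assume (3) and consider a phase with scale $\sigma$. Let $C\subseteq\mathcal X$ satisfy $\mathrm d(x,C)\le\sigma\sqrt\Lambda$ for all $x$, and let its elements be at least $\sigma/N$ apart.*

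*(i) Every point has its nearest centers in its own segment. Every block contains at most one center. Every point of an inactive block has $\mathrm d(x,C)\le\sigma N^{-3}$.*

*(ii) With probability at least $1-1/N$, bounds satisfying (4) can be found in time $\tilde{\mathcal O}(1)$ per active block.*

*Proof of Lemma 4.* (i) By (3), points in different segments are more than $\sigma N>\sigma\sqrt\Lambda$ apart. Also by (3), a block has diameter at most $N\cdot n\sigma N^{-5}\le\sigma N^{-3}$. This gives the first two claims. An inactive block is a whole segment and therefore contains a center, which gives the third.

(ii) We keep the non-small gaps, the large gaps and the centers in three search trees ordered by $\pi$. Since $\sigma$ decreases over time, these trees need only $\mathcal O(n)$ insertions over the whole run. They return the ends of a block or segment, and each center in it, in time $\mathcal O(\log n)$.

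Let $C'$ be the set of centers in active blocks, and let $y_B$ be the first point of the active block $B$. All blocks in the segment of $B$ are active, so $C'$ contains a nearest center $c$ of $y_B$.

For each side length $\ell=2^i\sigma N^{-3}\le\sigma N$ with $i\ge0$, draw $\mathcal O(\Lambda)$ randomly shifted grids in $\mathbb R^p$. In each grid, store one point of $GC'$ per occupied cell, and look up the cell of each $Gy_B$ by sorting. Let $\rho_B$ be the least distance from $Gy_B$ to a point found in this way. Set
$$w_B=(\rho_B+\sigma N^{-3})^2 .$$
Each active block has at most one center, so this takes time $\tilde{\mathcal O}(1)$ per active block. The lower bound in (4) follows from (3) and the bound on the diameter of $B$.

For the upper bound, put $\Delta=\|Gy_B-Gc\|\le2\,\mathrm d(y_B,C)\le2\sigma\sqrt\Lambda$. One of the side lengths satisfies
$$2\sqrt p\,\Delta\le\ell\le\max(4\sqrt p\,\Delta,\ \sigma N^{-3}).$$
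A grid of this side separates $Gy_B$ from $Gc$ with probability at most $\sqrt p\,\Delta/\ell\le1/2$. So some grid puts them in one cell, except with probability $N^{-2}$. In that case
$$\rho_B\le\sqrt p\,\ell\le8p\,\mathrm d(y_B,C)+\sqrt p\,\sigma N^{-3}.$$
Since $\mathrm d(y_B,C)\le\mathrm d(x,C)+\sigma N^{-3}$ for $x\in B$, a union bound over the blocks proves (4). $\square$

**Cost of failed runs.** The last lemma is deterministic.

**Lemma 5.** *We have $\theta^2/2\le\phi^k_{OPT}(\mathcal X)\le\phi_F(\mathcal X)\le n^3d\,\theta^2$. A solution that passes the safeguard has cost at most $n^3dN^{1/4}\theta^2$. One that fails has cost more than $N^{1/4}\theta^2$. Computing $\theta$ and $F$ and testing the safeguard take time $\tilde{\mathcal O}(nd)$.*

*Proof of Lemma 5.* An $r$-class has diameter at most $nr\sqrt d$, and points of different $r$-classes are more than $r$ apart. A subset of $\mathcal X$ that meets every $r$-class thus has cost at most $n^3dr^2$. One that misses a class has cost more than $r^2$. This gives the claims about $F$ and the safeguard.

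The number of classes is non-increasing in $r$, equals $n>k$ at $r=0$, and changes only at the fewer than $nd$ coordinate gaps. For every $r<\theta$ there are $k+1$ points at mutual distance more than $r$. Two of them share a nearest optimal center, so $\phi^k_{OPT}(\mathcal X)\ge r^2/2$. Now let $r$ tend to $\theta$.

After sorting each coordinate, the $r$-classes are found by labeling every point with its $d$ intervals and sorting the labels. This takes time $\mathcal O(nd\log n)$. Binary search over the coordinate gaps finds $\theta$. $\square$

*Proof of Theorem 1.* We couple the algorithm with the race by giving both the same $c_1$ and the same marks. For now we ignore the time limit and the safeguard.

*Agreement with the race.* Call the run *regular up to time $T$* if (3) holds, the properties in Lemma 3 are not violated up to time $T$, and the conclusions of Lemmas 1 and 4(ii) held in all phases processed before $T$. This event does not depend on marks after time $T$. We show by induction over the listed phases that, as long as the run is regular, the algorithm and the race have the same centers.

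Consider any phase $(T,2T]$ with $T<\tau$, and suppose the run is regular up to $T$. By Lemma 3(i) and (ii), the set $C_T$ satisfies (5) and the hypotheses of Lemma 4. By Lemma 4(i), points of inactive blocks are within $\sigma N^{-3}$ of $C_T$. Accepting such a point in this phase would violate Lemma 3(ii), which requires distance at least $\sigma/(\sqrt2N)$. In a regular run, the race therefore accepts nothing in unlisted phases, and only points of active blocks in listed phases.

Now let the phase be listed, and let $C=C_T$. Lemmas 4(ii) and 1 apply, and their conclusions fail with conditional probability $\mathcal O(n\Lambda/N)$. If the run stays regular, then $S$ contains every mark that the race accepts in this phase. The race accepts a mark $(x,t,h)\in S$ exactly when no center $y$ accepted earlier in the phase has $\|x-y\|^2\le h$. This is the rule of line 10, which completes the induction.

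There are $\mathcal O(n\Lambda)$ listed phases. So the whole run is regular, and ends with $C=C^{++}$, except with probability $\mathcal O(n^2\Lambda^2/N)$.

*Total size of the sets $Q$.* Given the state after line 5, $|Q|$ is Poisson with mean $\mu=T\sum_B|B|w_B$. By (6), the running product of $e^{|Q|-2\mu}$ over the processed phases is a supermartingale. Thus $\sum|Q|\le2\sum\mu+\Lambda$, except with probability $1/N$. In a regular run, (4) gives
$$\mu\le\mathcal O(\Lambda^2)\big(T\phi_{C_T}(\mathcal X)+nN^{-6}\big)\le\mathcal O(\Lambda^2)\Big(2\int_{T/2}^T\phi_{C_t}(\mathcal X)\,dt+nN^{-6}\Big).$$
The intervals $(T/2,T]$ are disjoint and end before $\tau$. By Lemma 3(iii), $\sum\mu=\mathcal O(\Lambda^2(k+\Lambda))$.

Call the run *good* if it is regular and the above bound on $\sum|Q|$ holds. For large $c_0$, a run is good with probability at least $1-N^{-1/2}$. In a good run, $\sum|Q|=\tilde{\mathcal O}(k)$.

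*Total size of the sets $R$.* The set $R$ comes from at most $|Q|$ segments. A segment with $j$ centers contains $j-1$ pairs of centers that are adjacent in the $\pi$-order of $C$. The two centers of such a pair lie in different blocks of one segment, so their $\pi$-distance is between $\sigma N^{-5}$ and $n\sigma N^2$. For a fixed pair this happens in $\mathcal O(\Lambda)$ phases. Each new center creates at most two adjacent pairs, so at most $2k$ pairs are ever adjacent. In a good run, therefore,
$$\sum|R|\le\sum|Q|+\mathcal O(k\Lambda),\qquad\text{and hence}\qquad\sum u=\tilde{\mathcal O}(k).\tag{7}$$

*Running time.* The projections, the list of phases with their medium gaps, and the computations of Lemma 5 take time $\tilde{\mathcal O}(nd)$. In a good run, lines 5–7 take time $\tilde{\mathcal O}(n+k)$ in total, because there are $\mathcal O(n\Lambda)$ active blocks overall.

Every level of COMPARE has $D\le32d$, and the exact last level has inner dimension $d\le D$. By Lemma 1, lines 8–10 of a phase with $u\ge1$ take time
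$$\tilde{\mathcal O}\Big(u^2+ud+\max_{1\le D\le32d}M(u/\sqrt D,D,u)\Big).\tag{8}$$
Phases with $u=0$ skip these lines. By Lemma 2, (8) is $\tilde{\mathcal O}(u^2+u^{1.1}d)$. By (7), the sum over all phases is $\tilde{\mathcal O}(k^2+k^{1.1}d)$. We set the time limit to the resulting bound. It is never exceeded in a good run, and it makes the stated running time hold in every run.

*Total variation.* In a good run the output is $C^{++}$, unless $C^{++}$ fails the safeguard. By Lemma 5, failure implies
$$\phi_{C^{++}}(\mathcal X)>\frac{N^{1/4}}{n^3d}\,\phi^k_{OPT}(\mathcal X).$$
By (1) and Markov's inequality, the output therefore differs from $C^{++}$ with probability at most
$$N^{-1/2}+5(\ln k+2)\,n^3d\,N^{-1/4}\le\epsilon .$$

*Expected cost.* Since $N^{1/4}\ge n^3d$, Lemma 5 shows that $F$ is cheaper than any solution that fails the safeguard. So in a good run the output costs at most $\phi_{C^{++}}(\mathcal X)$. By the same lemma, in every run it costs at most $2n^3dN^{1/4}\phi^k_{OPT}(\mathcal X)$. Hence
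$$\mathbb E[\phi_C(\mathcal X)]\le\mathbb E[\phi_{C^{++}}(\mathcal X)]+2n^3dN^{-1/4}\phi^k_{OPT}(\mathcal X)\le\mathbb E[\phi_{C^{++}}(\mathcal X)]+\epsilon\,\phi^k_{OPT}(\mathcal X),$$
and (1) gives the final inequality of the theorem. $\square$

*Proof of Corollary 1.* In (i), the term $k^{1.1}d$ is at most $nd$ or at most $k^2$. For (ii) and (iii), insert the second and third bounds of Lemma 2 into (8), sum using (7), and set the time limit accordingly. $\square$
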